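# Minimax optimal two-sample testing in manifold energy distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-sample testing on an unknown $d$-dimensional submanifold of $\mathbb R^p$, with alternatives measured by the energy distance $D$ of the geodesic metric. The test of Chu and Dai is known to detect $D\gg(\log n/n)^{2/(3d)}$. For bounded densities, we give a permutation test that detects $|D|$ of order $n^{-1}$ when $d\le3$, $n^{-1}\sqrt{\log n}$ when $d=4$, and $n^{-4/d}$ when $d\ge5$. The guarantee is non-asymptotic and its constants do not involve $p$. These rates are minimax optimal, logarithm included, over manifolds of bounded intrinsic geometry and bounded distortion, once $p$ is large relative to $d$. We also find the optimal rate under every degree of Sobolev smoothness. The test needs no negative type condition and is consistent against every fixed alternative, with or without Gaussian noise.

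**Keywords and phrases:** Geodesic distance, isometric embedding, minimax separation rate, negative Sobolev norm, permutation test.

**Contents:** 1. Introduction. 2. Methods. 3. Theoretical results. 4. Discussion. Appendix. References.

## 1. Introduction

Given independent samples of sizes $n\le m$ from distributions $\mu$ and $\nu$, the two-sample problem asks whether $\mu=\nu$. When the observations have many coordinates but lie on a manifold of small dimension $d$, one hopes for a test whose power is governed by the geometry of that manifold. A natural measure of discrepancy is then the energy distance $D(\mu,\nu)$ of the geodesic metric.

Chu and Dai [6] estimate $D$ from shortest paths in a neighborhood graph. Their main result, Theorem 3.1, states that the resulting permutation test is valid, and is consistent when $D>0$. They extend it to sequences of alternatives with $D\gg(\log n/n)^{2/(3d)}$. Better distance estimators exist [1, 2], but on $\mathcal C^2$ manifolds the same argument would only give the order $n^{-1/2}+(\log n/n)^{2/d}$ with them.

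Other tests for manifold data target the $L^2$ distance [3, 5] or integral probability metrics [21, 23]. For densities of smoothness $s$, an optimal $L^2$ test detects $|D|$ of order $n^{-4s/(d+4s)}$, because $|D|$ is at most a multiple of the squared $L^2$ distance. In Euclidean space, Tang and Yang [20] use negative Besov norms to find the detection boundary in the Wasserstein distance $W_1$, which is $n^{-1/2}+n^{-2(1+s)/(d+4s)}$ up to logarithms. The inequality $|D|\le2W_1$ can give nothing faster than this. To our knowledge, the optimal rate for $D$ has not been determined.

We show that it is

$$
\varepsilon_n=\begin{cases}n^{-1},&d\le3,\\ n^{-1}\sqrt{\log n},&d=4,\\ n^{-4(1+s)/(d+4s)},&d\ge5.\end{cases}\tag{1}
$$

With no smoothness assumed, that is $s=0$, the exponent $2/(3d)$ of [6] becomes $\min(1,4/d)$. The upper bound rests on two inequalities. The first bounds $|D|$ by the *square* of a negative Sobolev norm. The second bounds that norm by an energy computed from Euclidean distances alone, uniformly over embeddings of bounded distortion. The lower bound uses random isometric embeddings of a flat torus which conceal its intrinsic coordinates.

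An example shows why the statistic has to change. On the flat torus $(\mathbb R/\mathbb Z)^d$ with $d\ge2$, let $\nu$ be uniform and let $\mu$ have density $1+\frac12\cos(4\pi x_1)$. Formula (12) below gives $D(\mu,\nu)<0$. The statistic of [6] converges to $D$ and its critical value converges to zero, so its power tends to zero. The power of the test proposed here tends to one.

## 2. Methods

### 2.1. Background: the geodesic energy distance

Let $\mathcal M\subset\mathbb R^p$ be a submanifold with geodesic distance $\rho$ and volume measure $V$. We observe independent $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$, where $2\le n\le m$, and test $H_0:\mu=\nu$. The energy distance [19, 6] is

$$
D(\mu,\nu)=2E\rho(X_1,Y_1)-E\rho(X_1,X_2)-E\rho(Y_1,Y_2)=-\iint\rho\,d(\mu-\nu)^{\otimes2}.
$$

It can be negative when $\rho$ is not of negative type, so we measure separation by $|D|$.

### 2.2. Our test: a softened Newtonian energy

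Fix $s\ge0$; the choice $s=0$ presumes no smoothness. Put $b=n^{-2/(d+4s)}$ and

$$
\kappa_b(x,y)=\begin{cases}(\|x-y\|+b)^{2-d},&d\ge3,\\ \log\{1+(\|x-y\|+b)^{-1}\},&d\le2.\end{cases}
$$

For a symmetric kernel $\kappa$, define the unbiased statistic [8]

$$
U(\kappa)=\frac{\sum_{i\ne i'}\kappa(X_i,X_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}\kappa(Y_j,Y_{j'})}{m(m-1)}-\frac{2\sum_{i,j}\kappa(X_i,Y_j)}{nm}.
$$

Let $U_\pi(\kappa)$ be its value after a uniform random permutation $\pi$ of the pooled sample $\mathcal Z$. We reject $H_0$ when

$$
p_{\rm perm}=P\{U_\pi(\kappa_b)\ge U(\kappa_b)\mid\mathcal Z\}\le\alpha .
$$

Electrostatic kernels were proposed for two-sample testing by Aslan and Zech [4]. Here both the exponent and the softening $b$ are matched to the intrinsic dimension.

The kernel is a mixture of Laplace kernels. Write $\mathcal E(\lambda)=\iint e^{-\lambda\|x-y\|}d(\mu-\nu)^{\otimes 2}$, which is positive for $\lambda>0$ unless $\mu=\nu$. Then

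$$
D_b:=EU(\kappa_b)=\int_0^\infty\mathcal E(\lambda)e^{-\lambda b}w(\lambda)\,d\lambda,\tag{2}
$$

where $w(\lambda)=\lambda^{d-3}/\Gamma(d-2)$ for $d\ge3$ and $w(\lambda)=(1-e^{-\lambda})/\lambda$ for $d\le2$. In both cases $w(\lambda)\ge c_d\lambda^{d-3}$ for $\lambda\ge1$.

## 3. Theoretical results

### 3.1. Notations

Closed geodesic balls are written $B(z,r)$, and $\|\cdot\|_2$ is the $L^2$ norm. Let $L=-\Delta$ be the operator associated with the form $\int|\nabla g|^2dV$. For $f$ with mean zero, put $\|f\|_{H^t}=\|L^{t/2}f\|_2$. In particular,

$$
\|f\|_{H^{-1}}=\sup\Big\{\int fg\,dV:\ \int g\,dV=0,\ \|\nabla g\|_2\le1\Big\}.
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $s$ and the number $\Lambda\ge1$ below.

### 3.2. Size and power

We use the following conditions.

* **(B1)** $\mathcal M$ is a compact connected $d$-dimensional $\mathcal C^2$ submanifold of $\mathbb R^p$ without boundary. Its sectional curvatures lie in $[-\Lambda,\Lambda]$, its geodesic diameter is at most $\Lambda$, and its volume is at least $1/\Lambda$. Its distortion is bounded: $\rho(x,y)\le\Lambda\|x-y\|$.
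* **(B2)** $\mu$ and $\nu$ have densities bounded by $\Lambda$ with respect to $V$. The density of $\mu-\nu$ is denoted by $f$.
* **(B3)** If $s>0$, then $\|f\|_{H^s}\le\Lambda$.

On a $\mathcal C^2$ submanifold, curvature is defined by the Gauss equation. Every connected manifold and pair of distributions allowed in Theorem 3.1(b) of [6] satisfies these conditions with $s=0$ and some $\Lambda$. We need neither continuity nor positivity of the densities, and $m/n$ is unrestricted.

The next proposition compares the geodesic energy with the Newtonian one.

**Proposition 3.1.** *Under (B1) and (B2), for every $b\in(0,1]$,*

$$
|D(\mu,\nu)|\le C\|f\|_{H^{-1}}^2\qquad\text{and}\qquad\|f\|_{H^{-1}}^2\le C\big(D_b+b^2\|f\|_2^2\big).\tag{3}
$$

*Proof.* **Step 1: geometry.** The manifold $\mathcal M$ is a $\mathcal C^2$ limit of smooth submanifolds [9]. These eventually satisfy (B1) with $2\Lambda$. When $\mu$ and $\nu$ are transported to them, all quantities in (3) converge. We may therefore take $\mathcal M$ smooth.

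By Cheeger's injectivity radius bound and Rauch comparison [15], there is $r_*=r_*(d,\Lambda)>0$ such that every exponential map is $2$-bi-Lipschitz from the closed ball of radius $4r_*$ onto the geodesic ball. Together with volume comparison, this gives

$$
c\min(r,1)^d\le V(B(z,r))\le Cr^d,\qquad r>0.\tag{4}
$$

These bounds pass to the $\mathcal C^2$ limit. The Li–Yau eigenvalue bound [17, Chapter III] gives $\|g\|_2\le C\|\nabla g\|_2$ when $\int g\,dV=0$.

**Step 2: the first inequality.** Let $K$ be the integral operator with kernel $\rho$. We claim that for smooth $\phi$,

$$
\|KL\phi\|_\infty\le C\|\phi\|_\infty .\tag{5}
$$

If $d=1$, then $\Delta\rho(\cdot,y)$ is a measure of total variation $4$, and (5) follows. If $d\ge2$, Laplacian comparison [17, Chapter I] states that, as distributions on all of $\mathcal M$,

$$
\Delta\rho(\cdot,y)\le q_y:=(d-1)\sqrt\Lambda\coth\{\sqrt\Lambda\,\rho(\cdot,y)\}.
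$$

By (4), $\int q_y\,dV\le C$. For $|\phi|\le1$, testing against the nonnegative functions $1\pm\phi$ gives $\pm\int\rho(\cdot,y)\Delta\phi\,dV\le2\int q_y\,dV$. This proves (5).

We pass from (5) to a Hilbert space bound by an eigenfunction argument in the spirit of Lax [12]. Let $P_t=e^{-tL}$ with $t>0$. The operator $S_t=L^{1/2}P_tKP_tL^{1/2}$ is compact and self-adjoint on $L^2$. Suppose $S_tu=\lambda u$ with $\lambda\ne0$ and $u\ne0$. The smooth function $\phi=P_tKP_tL^{1/2}u$ satisfies $L^{1/2}\phi=\lambda u$. Hence $\phi\ne0$ and $P_tKLP_t\phi=\lambda\phi$.

Since $P_t$ contracts the supremum norm, (5) gives $|\lambda|\le C$. Thus $\|S_t\|\le C$. Evaluating the quadratic form of $S_t$ at $L^{-1/2}f$ and letting $t\to0$ yields $|\langle f,Kf\rangle|\le C\|f\|^2_{H^{-1}}$.

**Step 3: random partitions.** We use the known representation of Laplace kernels by random partitions [16, 14]. Let $r_j=2^{-j}$ for $j\ge0$, and let $\mathcal N_j$ be a maximal $r_j$-separated subset of $(\mathcal M,\rho)$. Take a Poisson process of points $(\omega,\sigma,\tau)\in\mathbb R^p\times\mathbb R\times(0,\infty)$ with intensity $\sqrt{\pi/2}\,N(0,I_p)(d\omega)\,d\sigma\,d\tau$.

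The hyperplanes $\{\omega\cdot x=\sigma\}$ with $\tau\le2^j$ divide $\mathcal M$ into finitely many *cells of level $j$*: two points share a cell when none of these hyperplanes separates them. The partitions are nested. The number of level-$j$ hyperplanes separating $x$ and $y$ is Poisson with mean $\|x-y\|/r_j$.

By (4), a ball $B(z,r)$ is covered by $C\epsilon^{-d}$ balls of radius $\epsilon r$, for $\epsilon\le1$. Dudley's entropy bound and Gaussian concentration [22] give, for $\omega\sim N(0,I_p)$,

$$
E\sup_{x\in B(z,r)}|\omega\cdot(x-z)|^l\le C_lr^l,\qquad l\ge1.\tag{6}
$$

So the number of level-$j$ hyperplanes that split a given ball of radius $2r_j$ is Poisson with mean at most $C$. There are three consequences.

* (i) The number $m_{j,z}$ of level-$j$ cells meeting $B(z,r_j)$ is at most $2$ raised to such a Poisson variable. Each of its moments is bounded by a constant.
* (ii) Let $H_j(z,z')$ be the event that a cell of level $j-1$ meets both $B(z,2r_j)$ and $B(z',2r_j)$. It fails if a hyperplane of level $j-1$ separates $z$ from $z'$ and splits neither ball. The mean number of such hyperplanes is at least $\|z-z'\|/(2r_j)-C$. By (B1), $P\{H_j(z,z')\}\le Ce^{-c\rho(z,z')/r_j}$.
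* (iii) Let $t_{j,z}$ be the least $t\ge1$ such that every level-$j$ cell meeting $B(z,r_j)$ lies in $B(z,tr_j)$. A union bound over $\mathcal N_j$, using (ii) and (4), gives $P(t_{j,z}>t)\le Ce^{-ct}$.

For $Q\subset\mathcal M$ and a fresh Gaussian vector $\omega$, put

$$
N_j(Q)^2=E_\omega\iint_{Q\times Q}e^{-|\omega\cdot(x-y)|/r_j}f(x)f(y)\,dV(x)\,dV(y).
$$

Two points share a level-$j$ cell with probability $e^{-\|x-y\|/r_j}$, and $\omega\cdot(x-y)\sim N(0,\|x-y\|^2)$. Therefore

$$
E\sum_{Q\text{ of level }j}N_j(Q)^2=\sqrt{2/\pi}\int_{1/r_j}^\infty\mathcal E(\lambda)\,r_je^{-(\lambda r_j-1)^2/2}\,d\lambda .
$$

Choose $J\ge0$ with $b\le r_J<2b$. Summing over $j\le J$ with $\lambda r_j\ge1$, we have

$$
\sum r_j^{3-d}e^{-(\lambda r_j-1)^2/2}\le\lambda^{d-3}e^{-\lambda b}\sum(\lambda r_j)^{3-d}e^{\lambda r_j-(\lambda r_j-1)^2/2}\le C\lambda^{d-3}e^{-\lambda b}.
$$

It follows from (2) that

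$$
E\sum_{j=1}^Jr_j^{2-d}\sum_{Q\text{ of level }j}N_j(Q)^2\le CD_b.\tag{7}
$$

**Step 4: one cell.** For an affine function $A$ on $\mathbb R^p$, write $[A]_{j,z}=|A(z)|+r_j\|\nabla A\|$. We claim that if $Q\subset B(z,tr_j)$ with $t\ge1$, then

$$
\Big|\int_QAf\,dV\Big|\le Ct^{3/2}[A]_{j,z}N_j(Q).\tag{8}
$$

Put $r=r_j$, $v=\nabla A$ and $W=\sup_{x\in Q}|\omega\cdot(x-z)|$. Let $h_\omega(\sigma)$ be $A(z)+(v\cdot\omega)\sigma$ times a cutoff that equals one on $[-W,W]$ and falls linearly to zero over a length $r$. Then $A(x)=E_\omega h_\omega(\omega\cdot(x-z))$ for $x\in Q$.

The reproducing kernel Hilbert space of $e^{-|\sigma-\sigma'|/r}$ on $\mathbb R$ has squared norm $\frac1{2r}\int h^2+\frac r2\int h'^2$. For $h_\omega$ this is at most

$$
C(1+W/r)^3\{A(z)^2+r^2(v\cdot\omega)^2\},
$$

which has mean at most $Ct^3[A]_{j,z}^2$ by (6). The Cauchy–Schwarz inequality, first in this space and then in $\omega$, gives (8).

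**Step 5: the second inequality.** Fix a smooth $g$ with mean zero and $\|\nabla g\|_2\le1$. Let $A_{j,z}$ be the deterministic affine functions of Lemma A.3. For each level-$j$ cell $Q$, let $z_Q$ be the first point of $\mathcal N_j$, in a fixed order, for which $B(z_Q,r_j)$ meets $Q$. Set $g_j=A_{j,z_Q}$ on $Q$, so that $g_0=0$.

If $Q'$ is the parent of $Q$, then $H_j(z_Q,z_{Q'})$ occurs. Apply (8) to $g_j-g_{j-1}$ on each cell, and sum over cells and levels. By Cauchy–Schwarz and (7),

$$
\Big(E\Big|\int fg_J\,dV\Big|\Big)^2\le CD_b\sum_{j=1}^Jr_j^{d-2}\sum_{z\in\mathcal N_j,\,z'\in\mathcal N_{j-1}}E\big\{m_{j,z}t_{j,z}^3\mathbf 1_{H_j(z,z')}\big\}[A_{j,z}-A_{j-1,z'}]_{j,z}^2.
$$

By (i)–(iii), the expectation on the right is at most $Ce^{-c\rho(z,z')/r_j}$. So (17) bounds the right side by $CD_b$.

It remains to control $g-g_J$. Each $x$ lies in $B(z,r_{J+1})$ for some $z\in\mathcal N_{J+1}$. If $Q$ is its level-$J$ cell, then $H_{J+1}(z,z_Q)$ occurs and

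$$
|g(x)-g_J(x)|\le|g(x)-A_{J+1,z}(x)|+[A_{J+1,z}-A_{J,z_Q}]_{J+1,z}.
$$

Square and integrate. Using (16), (ii) and the term $j=J+1$ of (17), we get $E\|g-g_J\|_2^2\le Cb^2$. Hence $|\int fg\,dV|\le C(D_b^{1/2}+b\|f\|_2)$. Taking the supremum over $g$ finishes the proof. □

Our main result is the following.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $2\le n\le m$.*

*(a) If $\mu=\nu$, then $P(p_{\rm perm}\le\alpha)\le\alpha$.*

*(b) Under (B1)–(B3), if $D(\mu,\nu)\neq0$, then*

$$
P(p_{\rm perm}>\alpha)\le\frac{C\,\varepsilon_n}{\alpha\,|D(\mu,\nu)|},
$$

*where $\varepsilon_n$ is given by (1) and $C$ depends only on $d$, $s$ and $\Lambda$.*

*(c) Under (B1) and (B2), the power against any fixed $\mu\ne\nu$ tends to one as $n\to\infty$. This remains true if independent $N(0,\Sigma)$ noise is added to every observation, for any fixed $\Sigma$.*

Part (b) gives power tending to one whenever $|D|/\varepsilon_n\to\infty$. The manifold and its ambient dimension may change with $n$. Part (c) includes alternatives with $D\le0$. It also covers the noise model for which [6] leaves consistency of its own test as a conjecture.

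*Proof.* (a) This follows from exchangeability of the pooled sample.

(b) We use the two-moment method of Kim, Balakrishnan and Wasserman [11]. By (B1), (B2) and (4),

$$
(\mu+\nu)\{y:\|y-x\|\le t\}\le Ct^d,\qquad x\in\mathbb R^p,\ t>0.\tag{9}
$$

Hence $\sup_x\int\kappa_b(x,\cdot)\,d(\mu+\nu)\le C$. Moreover, $\iint\kappa_b^2\,d(\mu+\nu)^{\otimes2}$ is at most $C$ for $d\le3$, $C\log(e/b)$ for $d=4$, and $Cb^{4-d}$ for $d\ge5$. In each case it is at most $Cn^2\varepsilon_n^2$.

By Schur's test, $\kappa_b$ defines a positive semidefinite operator $\mathcal T$ on $L^2(\mu+\nu)$ of norm at most $C$. With $\phi=d(\mu-\nu)/d(\mu+\nu)$, we get $\|\mathcal T\phi\|^2\le C\langle\phi,\mathcal T\phi\rangle=CD_b$. Lemma A.1 now gives

$$
\operatorname{var}U(\kappa_b)\le C(D_b/n+\varepsilon_n^2),\qquad EU_\pi(\kappa_b)^2\le C\varepsilon_n^2 .
$$

If $p_{\rm perm}>\alpha$, then $U(\kappa_b)<D_b/2$ or $E\{U_\pi(\kappa_b)^2\mid\mathcal Z\}>\alpha D_b^2/4$. The inequalities of Chebyshev and Markov yield

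$$
P(p_{\rm perm}>\alpha)\le\frac C{nD_b}+\frac{C\varepsilon_n^2}{\alpha D_b^2}.\tag{10}
$$

Splitting the spectrum of $L$ at $\eta/b^2$ gives

$$
b^2\|f\|_2^2\le\eta\|f\|^2_{H^{-1}}+\eta^{-s}b^{2+2s}\|f\|^2_{H^s}.
$$

Here $b^{2+2s}\le C\varepsilon_n$, and $\|f\|_{H^s}\le C$ by (B2) or (B3). For a small constant $\eta$, the first term is absorbed in the second inequality of (3). Thus $|D|\le C_1(D_b+\varepsilon_n)$ for a constant $C_1$. If $|D|\ge2C_1\varepsilon_n$, then $D_b\ge|D|/(2C_1)$ and (10) gives the claim. Otherwise the claim is trivial for $C\ge2C_1$.

(c) The bound (10) used only (9), which is preserved by convolution with a probability measure. Gaussian convolution is injective, so the observed laws remain distinct. By (2), $D_b\ge D_1>0$ for these laws, and the right side of (10) tends to zero. □

### 3.3. Optimality

No test improves on the rate of Theorem 3.1(b), even against alternatives with positive $D$.

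**Theorem 3.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $p\ge6d^2+24d$ and $\Lambda\ge\max(10,\sqrt d)$. There are $c_0>0$ and $n_0$, depending only on $d,s,\alpha,\beta$, such that the following holds for $n_0\le n\le m$. Every test with level at most $\alpha$ under all nulls satisfying (B1)–(B2) has power less than $1-\beta$ at some $(\mathcal M,\mu,\nu)$ satisfying (B1)–(B3) and*

$$
D(\mu,\nu)\ge c_0\varepsilon_n .
$$

*One can take $\mathcal M$ to be a smooth flat torus, and both densities smooth with values in $[1/3,3]$.*

The proof uses the chi-square method for mixtures [10]. The signal is a fixed wave in intrinsic coordinates. A random change of coordinates makes it look like noise, and Lemma A.4 hides that change in an isometric embedding.

*Proof.* **Step 1: the signal.** On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ we take $f(x)=F(x_1)$, where $F(t)=\sum_{k\in\mathcal K}a_k\cos(2\pi kt)$ and $\mathcal K$ is a set of powers of $3$. Let $M_0$ be a large power of $3$, depending only on $d$, and let $\theta>0$ be small.

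* For $d\le3$, take $\mathcal K=\{3M_0\}$ and $a_k=\theta n^{-1/2}$.
* For $d=4$, take all powers of $3$ in $[b^{-1/2},b^{-1}]$, and $a_k=\theta kn^{-1/2}|\mathcal K|^{-1/4}$.
* For $d\ge5$, take the power of $3$ in $[b^{-1},3b^{-1})$, and $a_k=\theta k^{-s}$.

Put $k_0=\min\mathcal K$, $\ell=M_0/k_0$ and $\bar a=\sum a_k$. For large $n$, $1/\ell$ is a multiple of $3$. Using $n=b^{-(d+4s)/2}$, we find in each case that $\sum a_k^2k^{-2}\ge c\theta^2\varepsilon_n$ and

$$
\bar a\le C\theta,\quad n\ell^d\bar a^2\le C\theta^2,\quad\sum a_k^2k^{2s}\le C\theta^2,\quad n^2\sum a_k^4k^{-d}\le C\theta^4.\tag{11}
$$

Constants in this proof do not depend on $\Lambda$. For small $\theta$ we have $\bar a\le1/3$ and $n\ell^d\bar a^2\le1$, and (B3) holds.

Let $\Xi(t)=\int_{[-1/2,1/2]^{d-1}}(t^2+\|y\|^2)^{1/2}dy$ for $|t|\le1/2$. Its second derivative is $2\delta_0$ for $d=1$, and a positive integrable function for $d\ge2$. For an integer $k\ge1$, two integrations by parts give

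$$
\lambda_k:=-\int_{\mathbb T^d}\rho(0,x)\cos(2\pi kx_1)\,dx=\frac1{(2\pi k)^2}\int_{-1/2}^{1/2}\{\cos(2\pi kt)-(-1)^k\}\,\Xi''(dt),
\qquad D=\frac12\sum_ka_k^2\lambda_k.\tag{12}
$$

For odd $k$ the last integral is positive. It has a positive limit as $k\to\infty$, by the Riemann–Lebesgue lemma when $d\ge2$. So $\lambda_k\ge ck^{-2}$ for odd $k$, and $D\ge c\theta^2\varepsilon_n$.

**Step 2: random coordinates.** Let $\chi$ be smooth, equal to one on $[-1/2,1/2]^d$, and supported in $(-1,1)^d$. For each $z$ in the grid of spacing $\ell$ on $\mathbb T^d$, draw independently $\xi_z$ uniform on $[0,1]$ and $\zeta_z\in\mathbb R^d$ from a fixed smooth density supported in the unit ball. Define

$$
\psi(y)=y_1+\frac1{k_0}\sum_z\Big(\xi_z+\zeta_z\cdot\frac{y-z}\ell\Big)\chi\Big(\frac{y-z}\ell\Big),\qquad\Psi(y)=(\psi(y),y_2,\dots,y_d).
$$

For large $M_0$ we have $\|D\Psi-I\|\le C/M_0\le1/2$, so $\Psi$ is a diffeomorphism of $\mathbb T^d$. Put $\tilde f=F(\psi)\,\partial_1\psi$. Let $\mu$ and $\nu$ be the images under $\Psi$ of $(1+\tilde f)\,dy$ and $dy$. Then $\mu-\nu=F(x_1)\,dx$. The density of $\nu$ lies in $[2/3,2]$, so that of $\mu$ lies in $[1/3,3]$.

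Let $y,y'$ belong to the cube $Q_z=z+[-\ell/2,\ell/2]^d$. On this cube, $\xi_z$ shifts $\psi$ by $\xi_z/k_0$ and does not affect $\partial_1\psi$. The ratios $k/k_0$ are distinct positive integers. Averaging over $\xi_z$ thus gives $E\tilde f(y)=0$ and

$$
E\tilde f(y)\tilde f(y')=\frac12\sum_ka_k^2\,E\big[\cos\{2\pi k(\psi(y)-\psi(y'))\}\,\partial_1\psi(y)\,\partial_1\psi(y')\big].
$$

Condition on all variables except $\zeta_z$. Then $\psi(y)-\psi(y')$ is a constant plus $\zeta_z\cdot(y-y')/M_0$. The product $\partial_1\psi(y)\partial_1\psi(y')$ is a quadratic polynomial in $\zeta_z$ with bounded coefficients. Smooth compactly supported functions have rapidly decaying Fourier transforms, so

$$
|E\tilde f(y)\tilde f(y')|\le C\sum_ka_k^2(1+k\|y-y'\|)^{-d-1}.\tag{13}
$$

**Step 3: the chi-square bound.** Let $\tilde f'$ be an independent copy of $\tilde f$, and put $I_z=\int_{Q_z}\tilde f\tilde f'$. Then $EI_z=0$, $|nI_z|\le9/4$, and $EI_z^2=\iint_{Q_z\times Q_z}\{E\tilde f(y)\tilde f(y')\}^2$. By (13),

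$$
\sum_zEI_z^2\le C\sum_{k,k'}a_k^2a_{k'}^2\max(k,k')^{-d}\le C\sum_ka_k^4k^{-d}\le C\theta^4n^{-2}.
$$

The middle inequality is Schur's test, which applies because $\mathcal K$ is geometric.

Divide the grid into $3^d$ classes according to $z/\ell$ modulo $3$. Within a class the $I_z$ are independent, since they depend on disjoint sets of variables. Let $P_0$ be the uniform law on $(\mathbb T^d)^{n+m}$. Let $P_1$ be the mixture, over $\Psi$, of the laws in which the first $n$ points have density $1+\tilde f$ and the others are uniform. By Hölder's inequality,

$$
1+\chi^2(P_1,P_0)=E\Big(1+\sum_zI_z\Big)^n\le Ee^{n\sum_zI_z}\le\prod_z\big(Ee^{3^dnI_z}\big)^{3^{-d}}\le e^{C\theta^4}.
$$

The last step uses $Ee^{3^dnI_z}\le1+Cn^2EI_z^2$. Fix $\theta$ so small that

$$
\mathrm{TV}(P_0,P_1)<1-\alpha-\beta.\tag{14}
$$

By Step 1, this fixes $c_0$.

**Step 4: passing to the observations.** Suppose that a test $\varphi$ contradicts the theorem. Padding with zeros if needed, take $p=6d^2+24d$. In the notation of Lemma A.4, define

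$$
\varphi_\eta(y_1,\dots,y_{n+m})=E\,\varphi\big((\tfrac14e(y_i),\eta O_i)_{i\le n+m}\big).
$$

Fix $\Psi$. Every realization of the embedding in that lemma carries $(\mathbb T^d,\mu,\nu)$ to an alternative satisfying (B1)–(B3) with $D\ge c_0\varepsilon_n$. The lemma therefore gives $\liminf_{\eta\to0}E(\varphi_\eta\mid\Psi)\ge1-\beta$ under $P_1$. By Fatou's lemma, $\liminf E_{P_1}\varphi_\eta\ge1-\beta$ along any sequence $\eta\to0$.

Now apply the lemma with $\Psi$ the identity and $\mu=\nu$ uniform. It gives $\limsup E_{P_0}\varphi_\eta\le\alpha$. These two bounds contradict (14). □

### 3.4. Using estimated geodesic distances

When very accurate distances are available, the statistic of [6] can be corrected so as to exploit them. Let $\hat\rho$ be computed without using the sample labels, and let $\hat T$ be the energy distance between the two empirical measures under $\hat\rho$. Define

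$$
\hat h(z)=\frac1n\sum_i\hat\rho(z,X_i)-\frac1m\sum_j\hat\rho(z,Y_j),\qquad S(h)=\frac1n\sum_ih(X_i)^2+\frac1m\sum_jh(Y_j)^2,
$$

and put $\hat R=|\hat T|+S(\hat h)$.

**Proposition 3.2.** *Let $\mathcal M$ have diameter at most $\Lambda$, and let $\mu,\nu$ be arbitrary. Suppose that $\max_{x,y\in\mathcal Z}|\hat\rho(x,y)-\rho(x,y)|\le\delta\le1$ with probability at least $1-\beta/2$. The level-$\alpha$ permutation test based on $\hat R$ has power at least $1-\beta$ whenever*

$$
|D(\mu,\nu)|\ge C(n^{-1}+\delta),\tag{15}
$$

*where $C$ depends only on $\Lambda$, $\alpha$ and $\beta$.*

*Proof.* Let $T,h,R$ be the quantities computed with $\rho$. On the stated event, $|\hat R-R|\le C\delta$ for every permutation. Also $|T+U(\rho)|\le2\Lambda/n$, so Lemma A.1 gives $E|T_\pi|\le C/n$.

Condition on the point placed in any one position of the permuted sample. Up to an error $C/n$, the value of $h_\pi$ at that point is a difference of two means sampled without replacement from the same bounded population. Its second moment is therefore at most $C/n$, and $ER_\pi\le C/n$. Two uses of Markov's inequality show that the permutation critical value of $R$ is at most $C/n$ with probability at least $1-\beta/4$.

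Put $h_0=\int\rho(\cdot,y)\,d(\mu-\nu)(y)$ and $\sigma^2=\int h_0^2\,d(\mu+\nu)$. Then $ES(h_0)=\sigma^2$, $\operatorname{var}S(h_0)\le C\sigma^2/n$ and $ES(h-h_0)\le C/n$. Furthermore, $S(h)\ge S(h_0)/2-S(h-h_0)$. Together with Lemma A.1, these bounds show that with probability at least $1-\beta/4$,

$$
R\ge|D|+\sigma^2/2-C\sigma/\sqrt n-C/n\ge|D|-C'/n .
$$

Under (15), the test rejects on the intersection of the three events. □

## 4. Discussion

### 4.1. The cost of an unknown manifold

If $\rho$ is known, Proposition 3.2 gives the rate $1/n$ in every dimension. This is optimal, as the single alternative $f=\theta n^{-1/2}\cos(2\pi x_1)$ on the torus shows. Theorems 3.1 and 3.2 thus imply that ignorance of the manifold costs nothing in rate for $d\le3$. It costs a factor $\sqrt{\log n}$ for $d=4$, and a power of $n$ for $d\ge5$.

Each manifold and pair of densities in Theorem 3.2 satisfies conditions (A1) and (A2) of [6], but the reach of these manifolds is not bounded below uniformly. If such a bound is added to (B1), Theorem 3.1 still applies and remains optimal for $d\le3$. We do not determine the optimal rate over that smaller class when $d\ge4$.

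### 4.2. Combining tests

For sequences of alternatives, (B2) requires a uniform upper bound on the densities, whereas [6] requires a lower bound. Running the tests based on $U(\kappa_b)$ and $\hat R$ at level $\alpha/2$ each gives the guarantees of both Theorem 3.1 and Proposition 3.2. With graph distances as $\hat\rho$, this combination also covers the sequences of alternatives treated in [6].

If $d$ is unknown, one may run our test for each $d'=1,\dots,p$ at level $\alpha2^{-d'}$. This changes only the constant in Theorem 3.1(b).

### 4.3. Computational speed

Each evaluation of $U(\kappa_b)$ takes $O((n+m)^2)$ operations once the Euclidean distances are stored. No shortest paths are needed. We have not studied the numerical performance of the test.

## Appendix

### Technical details

The first lemma contains standard moment bounds; compare [11].

**Lemma A.1.** *Let $\kappa$ be bounded and symmetric. Put $h=\int\kappa(\cdot,y)\,d(\mu-\nu)(y)$ and $v=\iint\kappa^2d(\mu+\nu)^{\otimes2}$. For an absolute constant $C$,*

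$$
\operatorname{var}U(\kappa)\le\frac4n\int h^2\,d(\mu+\nu)+\frac{Cv}{n^2},\qquad EU_\pi(\kappa)^2\le\frac{Cv}{n^2}.
$$

*Proof.* The statistic $U(\kappa)$ is the average, over ordered selections of $n$ of the $Y_j$, of statistics of the form

$$
\frac1{n(n-1)}\sum_{i\ne j}G_{ij},\qquad G_{ij}=\kappa(X_i,X_j)+\kappa(Y_i,Y_j)-\kappa(X_i,Y_j)-\kappa(X_j,Y_i).
$$

By Jensen's inequality it suffices to treat one of these. It is a U-statistic in the pairs $(X_i,Y_i)$, with first projection $h(X_i)-h(Y_i)$ and $EG_{12}^2\le Cv$. Hoeffding's variance formula gives the first bound.

The permuted sample is exchangeable, and swapping the members of pair $i$ changes the sign of $G_{ij}$. So after permutation, $EG_{ij}G_{i'j'}=0$ unless $\{i,j\}=\{i',j'\}$. Again $EG_{12}^2\le Cv$, which gives the second bound. □

For a Euclidean ball $\mathsf B\subset\mathbb R^d$ of radius $r$ and a scalar or vector valued function $u$, let $\Pi_{\mathsf B}u$ be its best affine approximation in $L^2(\mathsf B)$. Put

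$$
\Omega_u(\mathsf B)^2=\frac1{r^2|\mathsf B|}\int_{\mathsf B}\|u-\Pi_{\mathsf B}u\|^2 .
$$

We use the $L^2$ case of a theorem of Dorronsoro.

**Theorem A.2** ([7]). *For $u\in H^1(\mathbb R^d)$,*

$$
\int_0^\infty\!\!\int_{\mathbb R^d}\Omega_u(\mathsf B(y,r))^2\,dy\,\frac{dr}r\le C_d\|\nabla u\|_2^2 .
$$

The next lemma approximates a function on $\mathcal M$ by affine functions of the ambient coordinates. Its square summability over scales is what yields the exact logarithm for $d=4$. The notation $r_j$, $\mathcal N_j$, $[\,\cdot\,]_{j,z}$ is that of Proposition 3.1.

**Lemma A.3.** *Let $\mathcal M$ be smooth and satisfy (B1). For smooth $g$, put $\|g\|_*^2=\|g\|_2^2+\|\nabla g\|_2^2$. There are affine functions $A_{j,z}$ on $\mathbb R^p$, for $j\ge0$ and $z\in\mathcal N_j$, with $A_{0,z}=0$, such that for every $j$,*

$$
\sum_{z\in\mathcal N_j}\int_{B(z,r_j)}(g-A_{j,z})^2dV\le Cr_j^2\|g\|_*^2,\tag{16}
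$$

*and for every $\theta>0$,*

$$
\sum_{j\ge1}r_j^{d-2}\sum_{z\in\mathcal N_j,\,z'\in\mathcal N_{j-1}}e^{-\theta\rho(z,z')/r_j}[A_{j,z}-A_{j-1,z'}]_{j,z}^2\le C_\theta\|g\|_*^2.\tag{17}
$$

*Proof.* **Construction.** By a partition of unity with boundedly many terms and bounded gradients, we may assume that $g$ is supported in a ball $B(x_0,r_*)$. Let $\Phi:\mathbb R^d\to\mathbb R^p$ be projection onto the ball of radius $4r_*$, followed by $\exp_{x_0}$. This map is $2$-Lipschitz, and $\|\Phi(y)-\Phi(y')\|\ge\|y-y'\|/(2\Lambda)$ on that ball. Put $u=g\circ\Phi$, and let $j_0\ge0$ be least with $100r_{j_0}\le r_*$.

Set $A_{j,z}=0$ if $j\le j_0$ or $\rho(x_0,z)\ge2r_*$. Otherwise write $z=\Phi(y)$ with $\|y\|<2r_*$, and attach to $(j,z)$ the ball $\mathsf B=\mathsf B(y,10r_j)$. Let $w_{\mathsf B}$ be the gradient of $\Pi_{\mathsf B}u$, and let the $p\times d$ matrix $M_{\mathsf B}$ be the derivative of $\Pi_{\mathsf B}\Phi$. Its Frobenius norm is at most $C$.

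Define $\mathcal R(M)=M\,\vartheta(M^\top M)$, where $\vartheta(t)=1/\max\{t,(4\Lambda)^{-2}\}$ acts spectrally. On bounded sets, $\mathcal R$ is bounded and Lipschitz in Frobenius norm, with constants free of $p$. Set

$$
v_{\mathsf B}=\mathcal R(M_{\mathsf B})w_{\mathsf B},\qquad A_{j,z}(x)=\Pi_{\mathsf B}u(y)+v_{\mathsf B}\cdot\{x-\Pi_{\mathsf B}\Phi(y)\},\qquad\gamma_{\mathsf B}=\Omega_u(\mathsf B)+\Omega_\Phi(\mathsf B)\|w_{\mathsf B}\|.
$$

Note that $A_{j,z}=0$ whenever $\rho(x_0,z)\ge3r_*/2$.

**Square summability.** Summing over the balls of all levels, we claim that

$$
\sum_{\mathsf B}|\mathsf B|\gamma_{\mathsf B}^2\le C\|\nabla u\|_2^2.\tag{18}
$$

The centers at level $j$ are $r_j/2$-separated. Also $\Omega_u(\mathsf B)\le C\Omega_u(\mathsf B')$ for $\mathsf B\subset\mathsf B'$ of comparable radii. Theorem A.2 therefore gives $\sum|\mathsf B|\Omega_u(\mathsf B)^2\le C\|\nabla u\|_2^2$, and this holds for every function in $H^1(\mathbb R^d)$.

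Given any ball $\mathsf B_0$ with center $y_0$, apply this bound to each coordinate of $\Phi-\Phi(y_0)$, multiplied by a cutoff equal to one on $\mathsf B_0$ and zero outside $2\mathsf B_0$. Since $\|D\Phi\|_F^2\le4d$, summing over coordinates gives

$$
\sum_{\mathsf B\subset\mathsf B_0}|\mathsf B|\,\Omega_\Phi(\mathsf B)^2\le C|\mathsf B_0|.
$$

Under this condition, Carleson's embedding theorem [18, Chapter II] states that $\sum|\mathsf B|\Omega_\Phi(\mathsf B)^2(|\mathsf B|^{-1}\int_{\mathsf B}|h|)^2\le C\|h\|_2^2$ for all $h\in L^2$. The $L^1$ Poincaré inequality gives $\|w_{\mathsf B}\|\le C|\mathsf B|^{-1}\int_{\mathsf B}\|\nabla u\|$. This proves (18).

**Approximation.** We next show that

$$
\|M_{\mathsf B}^\top v_{\mathsf B}-w_{\mathsf B}\|\le C\,\Omega_\Phi(\mathsf B)\|w_{\mathsf B}\|.\tag{19}
$$

The left side is at most $\|w_{\mathsf B}\|$. It vanishes unless $\|M_{\mathsf B}a\|<1/(4\Lambda)$ for some unit vector $a$. In that case, compare $y'$ and $y'+5r_ja$ for $y'\in\frac12\mathsf B$. The lower Lipschitz bound forces $\|\Phi-\Pi_{\mathsf B}\Phi\|\ge5r_j/(8\Lambda)$ at one of the two points. Hence $\Omega_\Phi(\mathsf B)\ge c$, and (19) follows.

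Now

$$
A_{j,z}\circ\Phi-u=(\Pi_{\mathsf B}u-u)+v_{\mathsf B}\cdot(\Phi-\Pi_{\mathsf B}\Phi)+(M_{\mathsf B}^\top v_{\mathsf B}-w_{\mathsf B})\cdot(\,\cdot-y).
$$

Consequently

$$
\int_{\mathsf B}(A_{j,z}\circ\Phi-u)^2\le Cr_j^2|\mathsf B|\gamma_{\mathsf B}^2.\tag{20}
$$

Since $B(z,r_j)\subset\Phi(\mathsf B)$, (18) and (20) give (16) for $j>j_0$. For $j\le j_0$ it is immediate.

**Neighboring pairs.** Call $z\in\mathcal N_j$ and $z'\in\mathcal N_{j-1}$ neighbors if $\rho(z,z')\le4r_j$. For $j\ge j_0+2$, either both affine functions vanish, or the attached balls satisfy $\mathsf B\subset\mathsf B'$. In the latter case, comparing the affine approximations on $\mathsf B$ gives

$$
\|w_{\mathsf B}-w_{\mathsf B'}\|\le C\Omega_u(\mathsf B'),\qquad\|M_{\mathsf B}-M_{\mathsf B'}\|_F\le C\Omega_\Phi(\mathsf B').
$$

Therefore $\|v_{\mathsf B}-v_{\mathsf B'}\|\le C\gamma_{\mathsf B'}$. The set $\Phi(\mathsf B)$ lies within $20r_j$ of $z$, so applying (20) to both balls yields

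$$
[A_{j,z}-A_{j-1,z'}]_{j,z}\le Cr_j(\gamma_{\mathsf B}+\gamma_{\mathsf B'}).
$$

Level $j_0+1$ contributes boundedly many brackets, each at most $C\|u\|_2$. Each point has boundedly many neighbors. By (18), the sum in (17), restricted to neighbors and without the exponential weight, is at most $C\|g\|_*^2$.

**Distant pairs.** Suppose $\rho(z,z')\le tr_j$ for an integer $t\ge1$. Mark points at spacing at most $r_j$ along a geodesic from $z$ to $z'$, and replace each by nearest points of $\mathcal N_j$ and $\mathcal N_{j-1}$. This joins $z$ to $z'$ by a chain of at most $Ct$ neighboring pairs, all within $Ctr_j$ of $z$.

Moving the base point of a bracket along the chain costs a factor at most $Ct$. By (4), each neighboring pair occurs in at most $Ct^{2d}$ chains. So the unweighted sum over pairs with $\rho(z,z')\le tr_j$ is at most $Ct^{C}\|g\|_*^2$. Summing against $e^{-\theta(t-1)}$ gives (17). □

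For the last lemma, let $e(y)=(2\pi)^{-1}(\cos2\pi y_i,\sin2\pi y_i)_i$ denote the standard isometric embedding of a flat torus of any dimension. Put $q=d(3d+11)/2$, so that $2d+4q=6d^2+24d$. Let $O_1,O_2,\dots$ be independent and uniform on $e(\mathbb T^{2q})\subset\mathbb R^{4q}$, and independent of all other variables.

**Lemma A.4.** *Let $\Psi$ be a smooth diffeomorphism of $\mathbb T^d$ with $\|D\Psi-I\|\le1/2$. For each $\eta>0$ there is a random smooth isometric embedding*

$$
\iota=(\tfrac14e\circ\Psi^{-1},\Gamma_\eta):\mathbb T^d\to\mathbb R^{2d}\times\mathbb R^{4q}
$$

*with $\rho(x,x')\le10\|\iota(x)-\iota(x')\|$ and the following property. If $x_1,\dots,x_N$ are independent, absolutely continuous, and independent of $\iota$, then the total variation distance between the laws of $(x_i,\Gamma_\eta(x_i))_{i\le N}$ and $(x_i,\eta O_i)_{i\le N}$ tends to zero as $\eta\to0$.*

*Proof.* The map $\iota_0=\frac14e\circ\Psi^{-1}$ has derivative of norm at most $1/2$, and $\|\iota_0(x)-\iota_0(x')\|\ge\rho(x,x')/(3\pi)$. So the flat metric minus the metric induced by $\iota_0$ is a smooth Riemannian metric. Nash's theorem [13] states that every smooth compact Riemannian $d$-manifold embeds smoothly and isometrically in $\mathbb R^q$. Let $(u_1,\dots,u_q)$ be such an embedding for this metric.

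By injectivity and Fubini's theorem, we can rotate it so that $u_l(x)\ne u_l(x')$ for every $l$ and almost every pair $(x,x')$. We also translate it so that $u_l\ge1$.

Fix a measurable family of smooth unit-speed plane arcs of common length $L_0$, running from $0$ to $v\in[0,1)^2$, with velocity $(1,0)$ near both ends. To obtain a common length, start with such arcs of bounded length and append suitably dilated closed loops. Concatenating arcs with independent uniform $v$ gives a smooth unit-speed random curve $\Upsilon:[0,\infty)\to\mathbb R^2$ starting at $0$.

Suppose that $0=t_0<t_1<\dots<t_N$ have gaps of at least $2L_0$. Then each gap contains a complete arc. Select one in each gap and condition on all other arcs. Modulo $\mathbb Z^2$, the increments of $\Upsilon$ over the gaps are then independent and uniform. Hence so are $\Upsilon(t_1),\dots,\Upsilon(t_N)$.

Take independent copies $\Upsilon_1,\dots,\Upsilon_q$, and put

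$$
\Gamma_\eta(x)=\big(\eta\,e(\Upsilon_l(u_l(x)/\eta))\big)_{l\le q}.
$$

The curves have unit speed, so $\Gamma_\eta$ induces the metric $\sum_ldu_l^2$. Thus $\iota$ is isometric. It inherits injectivity and the distortion bound $3\pi<10$ from $\iota_0$.

With probability tending to one as $\eta\to0$, the numbers $0,u_l(x_1),\dots,u_l(x_N)$ are $2L_0\eta$-separated for every $l$. Given any such points, $(\Gamma_\eta(x_i))_{i\le N}$ has exactly the law of $(\eta O_i)_{i\le N}$. □
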